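# On the limits of greedy algorithms for the maximum weighted independent set problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

For graphs of maximum degree $\Delta$, the unweighted maximum independent set problem has a very simple approximation algorithm. The algorithm *MIN* repeatedly takes a vertex of least degree and discards its neighbors. Halldórsson and Radhakrishnan proved that its ratio is $\frac{\Delta+2}{3}$ [6]. For the weighted problem (MWIS), the same ratio can be reached by partitioning the graph [5]. We ask how close a weighted version of *MIN* can come to it.

Sakai, Togasaki and Yamazaki proposed two such versions [9, 10]. The first, *GWMIN*, has ratio at least $\Delta-1$. The second, called *GWMIN2* in [10], takes a vertex that holds the largest share of the weight of its closed neighborhood. Kako, Ono, Hirata and Halldórsson studied this rule on sparse graphs [7]. Boppana, Halldórsson and Rawitz lowered the bound on its ratio from $\Delta+1$ to asymptotically $0.529(\Delta+1)$, and noted that [10] gives no matching lower bound [2]. To our knowledge, the best lower bound so far is the one of about $\Delta/3$ inherited from *MIN*.

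We determine the ratio of *GWMIN2* to within an additive $\frac12$, and we bound what a change of selection rule can gain. Our rules give each vertex a score that depends on its own weight and the weights of its neighbors. Ties are broken by the order of the input. Section 2 contains the definitions.

In section 3 we show that, for $\Delta\ge3$, the ratio of *GWMIN2* lies between $\frac\Delta2$ and $\frac{\Delta+1}2$. Every *scale-free* score, that is, one unchanged when all weights are multiplied by a constant, has ratio at least $\frac{\Delta-1}2$. Thus *GWMIN2* is optimal in this class up to an additive 1. Both lower bounds hold on bipartite graphs. We then give a score that is not scale-free and has ratio at most $0.45\Delta+1$.

In section 4 we drop scale-freeness. Every score that depends only on the weight of a vertex and the total weight of its neighbors has ratio at least $(\sqrt2-1)\Delta-O(1)$. Finally, for all large $\Delta$, every score has ratio at least $(\frac13+10^{-4})\Delta$, even with only two distinct weights. So no rule of this kind carries the guarantee of *MIN* over to weighted graphs. We do not claim that the constants in section 4 are best possible.

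## 2 Definitions

Graphs are finite and simple, and each vertex $v$ has a positive integer weight $W(v)$. We write $W(S)$ for the total weight of a set $S$, and $\alpha(G)$ for the largest weight of an independent set. The neighborhood of $v$ is $N_G(v)$, and $N^+_G(v)=N_G(v)\cup\{v\}$. The *weighted degree* of $v$ is $r_G(v)=W(N_G(v))/W(v)$. Subscripts are dropped when the graph is clear.

The *view* of $v$ consists of $W(v)$ and the multiset of the weights of its neighbors. A *score* is any real function $f$ on views. It may depend on $\Delta$, and it need not be monotone or computable. It is *scale-free* if views that differ by a common positive factor have equal scores. Each score defines an algorithm in the framework *WMIN* of [9].

```
Algorithm A_f
  INPUT  : A weighted graph G with numbered vertices
  OUTPUT : A maximal independent set in G

    begin
        i := 0;  G_0 := G;
        while G_i has a vertex do
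            v_i := the first vertex of minimum score in G_i;
            G_{i+1} := G_i without v_i and its neighbors;
            i := i + 1;
        od
        Output {v_0, ..., v_{i-1}};
    end.
```

Let $A_f(G)$ be the weight of the output. The *performance ratio* $\rho_f$ is the supremum of $\alpha(G)/A_f(G)$ over all inputs of maximum degree at most $\Delta$. *GWMIN2* is $A_f$ for the scale-free score $f=r$.

Our examples have three kinds of vertices.

- *Baits* have pairwise disjoint closed neighborhoods. They come first in the numbering, in the order in which we want them chosen.
- *Targets* are the neighbors of baits.
- The remaining vertices lie in *caps*. To *cap $u$ with weight $w$* is to join $u$ to one vertex of a new copy of $K_{\Delta-1,\Delta-1}$ whose vertices all have weight $w$.

As long as only baits have been chosen, every remaining bait has its original view, and every cap vertex has weighted degree at least $\Delta-1$. If all baits are chosen, then

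$$A_f(G)\le W(\text{baits})+W(\text{caps}).\tag{1}$$

## 3 Greedy algorithms and the ratio $\Delta/2$

### 3.1 Known results

The following two results are quoted for comparison only.

**Theorem 3.1** ([9, 10]) *The output of GWMIN2 has weight at least $\sum_v W(v)^2/W(N^+(v))$.*

**Theorem 3.2** ([2]) *Over graphs of maximum degree $\Delta$, the infimum of this sum divided by $\alpha(G)$ is*
$$\min_{0<x\le1}\left(\frac{x^2}{\Delta+x}+\frac1{x\Delta+1}\right).$$

The resulting ratio exceeds $\frac{\Delta+1}{2}$ and is asymptotic to $\frac{2^{2/3}}3\Delta$. A better bound therefore cannot come from Theorem 3.1 alone.

### 3.2 The ratio of *GWMIN2*

We begin with a weighted form of the edge counting used for *MIN* in [6, 8]. Fix a maximum weight independent set $S$. Put $S_i=N^+_{G_i}(v_i)\cap S$ and $T_i=N^+_{G_i}(v_i)\setminus S$. For $u\in T_i$, let $e(u)$ be the number of neighbors of $u$ in $G_i$ that lie outside $S_i$.

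**Lemma 3.3** *For any score and any $\lambda\ge0$, we have $\alpha(G)\le\sum_i\Psi_i$, where*
$$\Psi_i=W(S_i)+\lambda W(T_i)-\frac\lambda\Delta\Big[\sum_{x\in S_i}W(N_{G_i}(x))+\sum_{u\in T_i}W(u)e(u)\Big].$$

*Proof.* Add the brackets over all $i$. Only weights of vertices $u\notin S$ occur. The first sums count $W(u)$ once for each neighbor of $u$ in $S$ that is removed no later than $u$. None of these neighbors is counted by $e(u)$. Hence the total is at most $\Delta\sum_iW(T_i)$. □

**Theorem 3.4** *For $\Delta\ge3$,*
$$\frac\Delta2\le\rho_{GWMIN2}\le\frac{\Delta+1}2.$$
*The lower bound holds on bipartite graphs, however ties are broken.*

*Proof.* For the upper bound, fix a step $i$, and let $a=W(v_i)$ and $t=r_{G_i}(v_i)$. Every vertex of $G_i$ has weighted degree at least $t$. A heaviest vertex has weighted degree at most $\Delta$, so $t\le\Delta$. Also $W(S_i)+W(T_i)=a(1+t)$ and $W(S_i)\le a\max(1,t)\le a\Delta$. With $\lambda=\frac12$ we obtain
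$$\Psi_i\le\frac{a(1+t)}2+\frac{\Delta-t}{2\Delta}W(S_i)\le\frac{\Delta+1}2\,a,$$
and Lemma 3.3 applies.

For the lower bound, let $R=\Delta-2$, let $L$ be large, and let $\epsilon>0$ be rational. For $0\le j<L$, level $j$ has $(\Delta-1)R^{L-1-j}$ targets of weight $R^j$. All levels thus have the same total weight $U$.

For $j<L-1$, join each target of level $j$ to one *parent* in level $j+1$, using each parent $R$ times. Cap each target of level $L-1$ with weight $R^L$, and call its neighbor in the cap its parent. Divide level $j$ into groups of size $\Delta-1$, and join each group to its own bait of weight $(1+\frac{\epsilon}{j+1})R^j$. A common factor makes the weights integral. The graph is bipartite and has maximum degree $\Delta$.

The weighted degrees of the baits are less than $\Delta-1$ and increase strictly with the level. A target that still has its parent and its bait has weighted degree more than $R+1=\Delta-1$. By induction, the algorithm chooses all baits, level by level, starting from level 0. By (1), its output weighs at most $(1+\epsilon)\frac{LU}{\Delta-1}+2\Delta RU$.

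Since $G$ is bipartite, $\alpha(G)\ge\frac12\big(LU+\frac{LU}{\Delta-1}\big)$. Let $L\to\infty$ and then $\epsilon\to0$. □

For comparison, *MIN* has ratio at most $\frac{\Delta+6}4$ on unweighted triangle-free graphs [8].

### 3.3 Scale-free scores

Another score need not prefer the baits above. We therefore let the score name its favorite among finitely many views, and build the graph around that view. This device comes from lower bounds for priority algorithms [3, 4].

**Theorem 3.5** *For $\Delta\ge3$ and every scale-free score $f$, we have $\rho_f\ge\frac{\Delta-1}2$, even on bipartite graphs.*

*Proof.* The case $\Delta=3$ is trivial, so let $R=\Delta-2\ge2$. Call the view of $v$ *admissible* if $v$ has at most $\Delta$ neighbors, each of weight $W(v)/R$, $W(v)$ or $RW(v)$, and $r(v)\ge R$. Up to scaling there are finitely many admissible views. Choose one of minimum score. Suppose it has $p_k$ neighbors of relative weight $R^k$, for $k=-1,0,1$, and put $t=\sum_kp_kR^k\ge R$.

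For all $j,\tau\in\{1,\dots,L\}$, take $R^{L-j}$ baits of weight $R^j$ and *time* $\tau$. Give each of them $p_k$ private targets of weight $R^{j+k}$, also of time $\tau$. For $0\le j\le L+1$, let $V_{j,\tau}$ be the set of targets of weight $R^j$ and time $\tau$. Then $|V_{j,\tau}|\le tR^{L-j}$, with equality for $2\le j\le L-1$.

If $2\le j\le L-2$ and $\tau<L$, join each vertex of $V_{j,\tau}$ to a parent in $V_{j+1,\tau+1}$, using each parent $R$ times. Cap every other target $u$ with weight $RW(u)$. All degrees are at most $R+2=\Delta$. The graph is bipartite: color targets by the parity of their time, color baits by the opposite parity, and extend the coloring to the caps.

Number the baits in order of time. While they are chosen in this order, every remaining target keeps a neighbor that is $R$ times as heavy. So all remaining views are admissible, and the next bait has minimum score. Hence all baits are chosen.

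The baits weigh $L^2R^L$ in total and the targets weigh $tL^2R^L$, so $\alpha(G)\ge\frac{1+t}2L^2R^L$. At most $6L$ of the sets $V_{j,\tau}$ are capped, so the caps weigh at most $12\Delta R\,tLR^L$. By (1), letting $L\to\infty$ gives $\rho_f\ge\frac{1+t}2\ge\frac{\Delta-1}2$. □

These graphs have no triangles. The theorem therefore also holds for scale-free scores that may inspect the edges inside $N(v)$.

### 3.4 A greedy algorithm below $\Delta/2$

Both examples shield a target by a much heavier parent. This suggests a score that leans toward heavy vertices. Powers of the weights have also been used to guide local search [1].

**Theorem 3.6** *The score $f(v)=W(N(v))/W(v)^{4/3}$ has $\rho_f\le0.45\Delta+1$.*

*Proof.* Use Lemma 3.3 with $\lambda=\frac23$. Fix a step $i$, work in $G_i$, and write $v=v_i$ and $a=W(v)$. We show that $\Psi_i\le(0.45\Delta+1)a$. This is clear if $v$ is isolated.

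Otherwise, since the claim is homogeneous, we may multiply all weights by a positive real number so that $f(v)=\Delta$. Then $W(N(u))\ge\Delta W(u)^{4/3}$ for all $u$. Applied to a heaviest vertex, this shows that all weights are at most 1.

Let $X=N(v)\cap S$ and $Y=N(v)\setminus S$. Put $\kappa=W(X)/\Delta$, $\mu=W(Y)/\Delta$ and $s=\kappa+\mu=a^{4/3}\le1$. For $u\in Y$ we have $e(u)\ge\Delta W(u)^{4/3}-W(S_i)$, and so
$$\sum_{u\in T_i}W(u)e(u)\ge\Delta\sum_{u\in Y}W(u)^{7/3}-\Delta\mu W(S_i).$$
If $v\notin S$, then $W(S_i)=\Delta\kappa$. If $v\in S$, then $\kappa=0$, and the term $W(N(v))=\Delta\mu$ in the bracket of Lemma 3.3 is at least $\Delta\mu W(S_i)$. In both cases $\Psi_i\le a+\Delta F$, where
$$F=\kappa+\frac23\Big(\mu+\kappa\mu-\frac1\Delta\sum_{u\in X}W(u)^{4/3}-\frac1\Delta\sum_{u\in Y}W(u)^{7/3}\Big).$$

It remains to prove $F\le0.45s^{3/4}$. If $s\le0.04$, then $F\le s\le0.45s^{3/4}$. For larger $s$, take $A,B,C>0$ with
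$$C\ge\tfrac{27}{256}A^4\qquad\text{and}\qquad C\ge\tfrac43\big(\tfrac{3B}7\big)^{7/4}.\tag{2}$$
The right sides are the maxima of $Ax-x^{4/3}$ and $Bx-x^{7/3}$ over $x\ge0$. Since $|X|+|Y|\le\Delta$, we get $F\le\kappa+\frac23(\mu+\kappa\mu-A\kappa-B\mu+C)$. Completing the square in $\kappa-\mu$ gives
$$6F\le P(s):=s^2+(5-2A-2B)s+(\tfrac12-A+B)^2+4C.$$

The function $P(s)-2.7s^{3/4}$ is convex, so it is negative on an interval if it is negative at both ends. Each row below satisfies (2), and the last column is rounded down.

| interval | $A$ | $B$ | $C$ | $P$ at the ends | $2.7s^{3/4}$ at the ends |
|---|---|---|---|---|---|
| [0.04, 0.18] | 0.60 | 0.10 | 0.0140 | 0.2016, 0.7364 | 0.241, 0.746 |
| [0.18, 0.36] | 0.92 | 0.45 | 0.0760 | 0.7441, 1.2481 | 0.746, 1.254 |
| [0.36, 0.49] | 1.05 | 0.61 | 0.1283 | 1.2512, 1.5801 | 1.254, 1.581 |
| [0.49, 0.64] | 1.16 | 0.77 | 0.1920 | 1.5788, 1.9193 | 1.581, 1.931 |
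| [0.64, 1] | 1.30 | 1.00 | 0.3030 | 1.9176, 2.6520 | 1.931, 2.700 |

Thus $6F\le2.7s^{3/4}$ on $[0.04,1]$. □

For $\Delta>30$, this algorithm has a smaller ratio than every scale-free one.

## 4 Lower bounds without scale-freeness

### 4.1 Scores that use the total weight of the neighbors

The next theorem covers *GWMIN2*, the score of Theorem 3.6, and differences such as $W(N(v))-W(v)$.

**Theorem 4.1** *If $f$ depends only on the pair $(W(v),W(N(v)))$, then $\rho_f\ge(\sqrt2-1)\Delta-O(1)$, where the implied constant is absolute.*

*Proof.* We may assume that $\Delta=2n\ge24$ with $n$ even, since lowering the degree bound by at most 3 costs only $O(1)$. Fix an even $L$ and put
$$t=\Delta/\sqrt2-1,\qquad R=\lceil t\rceil+4\le\Delta-2,\qquad x_j=\Delta^2R^j,\qquad M=x_L.$$
For $0\le j<L$, let $(a_j,s_j)$ minimize $f$ over the integer pairs $(w,s)$ with $x_j/2\le w\le M$ and $tw\le s\le\Delta M$. This choice has the following property.

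(∗) In a graph with degrees at most $\Delta$, weights in $[x_j/2,M]$ and weighted degrees at least $t$, a vertex with pair $(a_j,s_j)$ has minimum score.

*Case 1: $s_j\ge\Delta x_j$ for some $j$.* Write $(a,s)=(a_j,s_j)$. We build a long chain of blocks. Block $i$ consists of a bait of weight $a$ joined to two sets $X_i$ and $Y_i$ of $n$ targets each. All edges between $X_i$ and $Y_i$ are present. The vertices of $X_i$ have weight $x$ and those of $Y_i$ have weight $y$, where $n(x+y)=s$. The remaining choices are as follows.

(i) If $s\le(1+1/\sqrt2)nM$, let $y=x/\sqrt2$. Join $X_i$ to $Y_{i+1}$ by an $(n-1)$-regular bipartite graph.

(ii) Otherwise let $y=x$. Join $X_i$ to $Y_{i+1}$ by an $(n/2-1)$-regular bipartite graph, and put an $(n/2)$-regular graph on $Y_i$.

In the last block, replace each missing edge to $Y_{i+1}$ by a cap of weight $M$. Round each target weight up or down so that the targets of each block still weigh $s$ in total. All degrees are at most $\Delta$. Since $0.8x_j\le y\le x\le M$, all weights lie in $[x_j/2,M]$.

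Suppose the blocks before block $i$ have been removed, and first ignore the rounding. In (i), the remaining targets have weighted degree at least $(\Delta-1)/\sqrt2$ on the $X$ side and $\Delta/\sqrt2$ on the $Y$ side. In (ii), they have weighted degree at least $3\Delta/4-1$. Each bound exceeds $t+\frac14$, and rounding lowers it by less than $\frac14$ because $y\ge0.8\Delta^2$. By (∗), the baits are chosen in the order of the blocks.

The union of the sets $X_i$ is independent, and the weight of the caps does not depend on the length of the chain. Hence $\rho_f\ge n(x-1)/a\ge nx/a-1$. In (i), $a\le s/t$ gives
$$\frac{nx}a\ge\frac t{1+1/\sqrt2}=(\sqrt2-1)\Delta-O(1).$$
In (ii), $a\le M$ gives $nx/a\ge(1+1/\sqrt2)\Delta/4>(\sqrt2-1)\Delta$.

*Case 2: $s_j<\Delta x_j$ for all $j$.* Let $m_j=\lfloor s_j/x_j\rfloor$, so that $t/3\le t/2-1\le m_j<\Delta$. A bait of level $j$ has weight $a_j$. It has $m_j$ private targets, whose weights are as equal as possible and add up to $s_j$. Each of these weights is at least $x_j$ and at most $x_j(1+1/m_j)+1\le Rx_j/t$.

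Let $V_j$ be the set of targets of level $j$, and let $q=R/(\Delta-2)\le1$. For a suitably divisible integer $Z$, choose the numbers of baits so that $|V_j|=Z/x_j$ for even $j$ and $|V_j|=qZ/x_j$ for odd $j$. Then $|V_j|\le(\Delta-2)|V_{j+1}|$. So we can join each vertex of $V_j$ to a parent in $V_{j+1}$ while keeping all degrees at most $\Delta$. The vertices of $V_{L-1}$ are instead capped with weight $M$.

Each target now has a parent or cap neighbor at least $t$ times as heavy as itself. Once the levels below $j$ are gone, all weights lie in $[x_j/2,M]$. By (∗), the baits are chosen level by level, and (1) gives
$$A_f(G)\le\frac L2(1+q)\frac{RZ}{t^2}+2\Delta RZ.$$
The targets of the even levels form an independent set of weight at least $LZ/2$.

If Case 1 occurs for some $L$, we are done. Otherwise let $L\to\infty$. As $q=1/\sqrt2+O(1/\Delta)$, we obtain
$$\rho_f\ge\frac{t^2}{R(1+q)}=(\sqrt2-1)\Delta-O(1).\qquad\square$$

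**Corollary 4.2** *The best ratio among scores that depend only on $W(v)$ and $W(N(v))$ lies between $(\sqrt2-1)\Delta-O(1)$ and $0.45\Delta+1$.*

### 4.2 Arbitrary scores

The last construction couples three chains of blocks. Two are variants of the tight example for *MIN* in [6], one for each weight. The third is built around the favorite view of the score and uses the spare degree of the other two.

**Theorem 4.3** *There is a $\Delta_0$ such that, for all $\Delta\ge\Delta_0$ and every score $f$, we have $\rho_f\ge(\frac13+10^{-4})\Delta$. This holds even if every weight is 16 or 27.*

*Proof.* Call weight 27 *heavy* and weight 16 *light*. Let $z=1$ on heavy vertices and $z=\frac23$ on light ones, so that $W=9z(2+z)$. The *demand* of $v$ is $\frac23\Delta z(v)$. A set of neighbors *meets* the demand if its total $z$-value is at least the demand. Any $\Delta$ neighbors do so.

Let $\mathcal F$ be the finite set of views with these two weights and at most $\Delta$ neighbors in which the demand is met. Let $F_0$ have minimum score in $\mathcal F$. Let $F_H$ and $F_L$ have minimum score among the all-heavy and the all-light views of $\mathcal F$, respectively. For $c\in\{0,H,L\}$, let $\sigma_c\in[1,\frac94]$ be $z(N(v))$ divided by the demand, for a vertex $v$ with view $F_c$. For a vertex $v$ with view $F_0$, put
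$$b=z(v),\qquad\zeta=\frac{\sum_{u\in N(v)}z(u)^2}{\sum_{u\in N(v)}z(u)}\in[\tfrac23,1].$$
Define
$$\theta_0=\theta=0.71+0.06b-0.21\zeta\in[0.54,0.63],\qquad\theta_H=0.4999,\qquad\theta_L=0.45.$$

*Blocks.* A $c$-block consists of a bait with view $F_c$ and its targets. Color a fraction $\theta_c$ (rounded) of the targets of each weight black, and the rest white. Join black to white with density $1/\sigma_c$. By this we mean that each target is adjacent to a fraction $1/\sigma_c$ of the oppositely colored targets of each weight, up to $O(1)$ vertices. Such graphs exist, since a constant matrix can be rounded while preserving its row and column sums to within 1. In $H$-blocks and $L$-blocks, also join the white targets among themselves with the same density, using a circulant graph.

A *round* consists of $\lfloor\Delta/\sigma_0\rfloor$ 0-blocks, $\lfloor\Delta/\sigma_H\rfloor$ $H$-blocks and $\lfloor2\Delta/\sigma_L\rfloor$ $L$-blocks. Take rounds $1,\dots,T$.

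From now on we measure degrees and demands of single vertices in units of $\Delta$, numbers of targets per round in units of $\Delta^2$, and numbers of edges per round in units of $\Delta^3$. All values hold up to $O(1/\Delta)$, with absolute constants. The 0-targets of a round have total $z$-value $s=\frac23b$, and their number $D$ satisfies $s\le D\le\frac32s$.

*Supporters.* The neighbors of a target within its block are its first *supporters*. We join it to further supporters until they meet its demand. In round $T$ we do this by repeated capping, with light caps for $L$-targets and heavy caps for all others. We then treat rounds $i=T-1,\dots,1$, performing steps (a), (b) and (c) below in this order. A target thus gets all its supporters, at most $\Delta$ of them, before it supports any vertex outside its block.

In each step the spare degree of the suppliers, weighted by $z$, exceeds the total unmet demand by a positive constant. So edges can be added one at a time without any degree exceeding $\Delta$. Indeed, for large $\Delta$ the suppliers always retain room for at least $\Delta^2$ actual edges. At least $\Delta$ of them therefore have spare degree, and one of these is not yet adjacent to the vertex being served.

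(a) *For $c=H,L$, the $c$-targets of round $i$ get supporters among the white $c$-targets of round $i+1$.*

Put $k=\frac23\theta_c$ and $m=\frac23-k$. A white target has degree $\frac23$ in its block, so it lacks only a rounding error and has spare degree $\frac13$. A black target needs $k$ more neighbors. For $c=H$ we need $k^2$ edges, and $m/3>k^2$ are available. For $c=L$ both quantities are doubled. The $z$-weighted spare degree left over in the white $L$-targets is
$$\frac23\cdot2\Big(\frac{11}{90}-\frac9{100}\Big)=\frac49\cdot\frac{29}{300}.\tag{3}$$

(b) *The white 0-targets of round $i$ get supporters among the black $H$-targets of round $i$.*

Such a target $u$ receives $\theta s$ from its block, so it needs $\frac23z(u)-\theta s>0$ heavy neighbors. The total need is
$$(1-\theta)s\big(\tfrac23-\theta D\big)\le\tfrac49b(1-\theta)(1-\theta b)<0.1.$$
Each black $H$-target has spare degree $\frac13$, which gives $\frac29\theta_H>0.11$ in total. Afterwards $u$ has spare degree $1-\theta D-\frac23z(u)+\theta s$. This is positive because $D-s\le\frac13$.

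(c) *The black 0-targets of round $i$ get supporters among the white 0-targets and white $L$-targets of round $i+1$.*

Such a target $u$ lacks $\frac23z(u)-(1-\theta)s>0$. The total unmet demand is therefore $\frac23\theta s-\theta D(1-\theta)s$. By (b), the white 0-targets offer $(1-\theta)s\,(1-\theta D-\frac23\zeta+\theta s)$. The difference is $\frac49Q$, where
$$Q=b\big[\theta-(1-\theta)(\tfrac32-\zeta+\theta b)\big].$$
By (3), it suffices to have $Q\le0.0963<\frac{29}{300}$. For fixed $b$, $Q$ is a convex quadratic in $\zeta$, so we need only check the endpoints. The last column below is used at the end of the proof.

| $b$ | $\zeta$ | $\theta$ | $Q$ (rounded up) | $6b\theta(2+\zeta)$ (rounded down) |
|---|---|---|---|---|
| 1 | 1 | 0.56 | 0.0936 | 10.08 |
| 1 | 2/3 | 0.63 | 0.0886 | 10.08 |
| 2/3 | 1 | 0.54 | 0.0963 | 6.48 |
| 2/3 | 2/3 | 0.61 | 0.0843 | 6.50 |

*The run of the algorithm.* Number the 0-baits first, and number the baits of each kind by round. While the 0-baits are chosen in this order, no remaining target loses a supporter. So all views stay in $\mathcal F$, and all 0-baits are chosen.

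After that, no edge joins a heavy vertex to a light one, and the algorithm acts on the two parts independently. The same argument, with $F_H$ in one part and $F_L$ in the other, shows that all other baits are chosen. Let $w\in\{16,27\}$ be the weight of a 0-bait. By (1), $A_f(G)$ is at most $(w+27+32)\Delta T$ plus a term independent of $T$.

*The optimum.* The black targets form an independent set. In each round, the black 0-targets weigh $9\theta s(2+\zeta)=6b\theta(2+\zeta)$. This is concave in $\zeta$, so by the table it is at least $w/3+1.08$. The black $H$-targets weigh $8.9982$ and the black $L$-targets weigh $9.6$. The sum exceeds $\frac{w+59}3+0.0115$.

Restoring the units and letting $T\to\infty$, we obtain
$$\rho_f\ge\Big(\frac13+\frac{0.0115}{86}\Big)\Delta-O(1).$$
Since $0.0115/86>10^{-4}$, the theorem follows. □
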